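# A Short Proof That Planning Paths in Hostile Environments Is NP-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the problem of leading an agent across a graph, by a deadline, so that it is as unlikely as possible to be intercepted by obstacles moving as Markov chains. Banfi, Shree, and Campbell (2020) proved that its decision version is NP-hard on rectangular grids under nine further simultaneous restrictions. We give a short proof of their theorem, with all the restrictions in place. The reduction is from Partition, with probabilities written in binary, and uses three rows, two dynamic obstacles, and no static ones. When the number of dynamic obstacles is unbounded, the same construction gives hardness with transition probabilities from a fixed finite set, even for deciding whether survival is possible at all.

## 1. Introduction

An intruder who knows how some guards move, but only in distribution, would like to pick the route on which it is least likely to be caught. Banfi et al. (2020) formalized this task as Path Planning in Hostile Environments (PPHE). Their main theorem says that it is NP-hard even on a rectangular grid, with slow and short-sighted obstacles that start from known cells and never meet. Their proof reduces from 3-SAT and coordinates variable gadgets, clause gadgets, walls, and several groups of obstacles that close passages at prescribed times.

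We show that two obstacles in a corridor suffice. Both walk ahead of the agent along the middle of three rows, and each steps aside at a random column and stops, one in the upper row and one in the lower. At each possible stopping column the agent can keep away from only one of them. Its chances of escaping the two obstacles therefore add up to at most 1, and their product reaches 1/4 only when the risk is divided evenly. Finding an even division is the Partition problem.

Section 2 recalls the model and states the results. Section 3 contains the whole proof of the main theorem, assuming only that Partition is NP-hard. Section 4 reuses the construction for the limit case of non-zero survivability. Section 5 discusses earlier work, and Section 6 concludes.

## 2. Problem Setting

The model is that of Banfi et al. (2020). All probabilities in an instance are rational numbers written in binary.

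### 2.1 Environment and Agent

The environment is a connected undirected graph $G=(V,E)$ with distance $\mathbf d$, a start $v_s$, and a goal $v_g$. A *path* of length $|\pi|$ is a sequence $\pi=(\pi[0],\dots,\pi[|\pi|])$ from $v_s$ to $v_g$ whose consecutive vertices are equal or adjacent. The agent occupies $\pi[t]$ at step $t$.

### 2.2 Static and Dynamic Obstacles

A *static obstacle* $s\in S$ exists with probability $p_s<1$ and covers a connected set $V(s)\subseteq V\setminus\{v_s,v_g\}$. Put $\sigma(\pi,s)=1$ if $\pi$ visits $V(s)$, and $\sigma(\pi,s)=0$ otherwise.

A *dynamic obstacle* $d\in D$ exists with probability $p_d$. Its positions $X^d_0,X^d_1,\dots$ form a Markov chain on $V$ with a given initial distribution and transition matrix $M^d$. For each vertex $v$, a set $N^d(v)$ lists the positions from which $d$ intercepts an agent standing at $v$. Let

$$c_d(\pi)=\Pr\big[X^d_t\in N^d(\pi[t])\text{ for some }1\le t\le|\pi|\big].$$

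Banfi et al. define this number by a recursion which, at step $t$, multiplies a belief vector by $M^d$ and erases its entries in $N^d(\pi[t])$. By induction, entry $v$ is then the probability that $X^d_t=v$ and no interception has occurred. The total erased mass is thus $c_d(\pi)$, and the two definitions agree.

Obstacles are independent, so the *survivability* of $\pi$ is

$$\operatorname{surv}(\pi)=\prod_{s\in S}(1-p_s)^{\sigma(\pi,s)}\prod_{d\in D}\big(1-p_d\,c_d(\pi)\big).\tag{1}$$

### 2.3 Decision Problems and Complexity Results

**Problem 1 (PPHE-D).** Given $G,S,D,v_s,v_g$, a deadline $T$, and a threshold $\bar p$, decide whether some path has $|\pi|\le T$ and $\operatorname{surv}(\pi)\ge\bar p$.

The first assertion below is Theorem 1 of Banfi et al., with their numbering of the conditions.

**Theorem 1.** *PPHE-D is NP-hard on the instances that satisfy all of the following conditions:*

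1. *$G$ is a rectangular grid.*
2. *The sets $V(s)$, $s\in S$, are pairwise disjoint.*
3. *In one step, a dynamic obstacle travels along at most one edge.*
4. *From any possible starting vertex, each dynamic obstacle reaches an absorbing state within $|V|$ steps with probability 1.*
5. *At no step $0\le t\le T$ does a dynamic obstacle lie in a set $V(s)$ with positive probability.*
6. *If $u\in N^d(v)$, then $\mathbf d(u,v)\le1$.*
7. *For each $d$, whether $u\in N^d(v)$ depends only on $\mathbf d(u,v)$.*
8. *Each dynamic obstacle has $p_d=1$ and a single starting vertex.*
9. *$T\le|V|$.*
10. *At no step $0\le t\le T$ do two dynamic obstacles both have positive probability of occupying the same vertex.*

*It remains NP-hard if, in addition, $G$ has three rows, $S=\emptyset$, $|D|=2$, and $\bar p=1/4$.*

The second problem asks only whether the agent has any chance of surviving.

**Problem 2 (PPHE-D0).** Given $G,S,D,v_s,v_g$, and $T$, decide whether some path has $|\pi|\le T$ and $\operatorname{surv}(\pi)>0$.

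**Theorem 2.** *Both PPHE-D0 and PPHE-D are NP-hard on the instances that satisfy Conditions (1)–(10) and have three rows, $S=\emptyset$, and all transition probabilities in $\{0,\frac13,\frac12,\frac23,1\}$. Here $|D|$ is unbounded.*

### 2.4 Remarks

Partition is only weakly NP-hard, so our result for two obstacles depends on the binary encoding. Theorem 2 shows that hardness under Conditions (1)–(10) does not require finely tuned transition probabilities. It also extends Theorem 2 of Banfi et al., which establishes the hardness of PPHE-D0 under Conditions (1)–(9).

## 3. Proof of Theorem 1

We first build a corridor in which obstacles stop at random cells with prescribed distributions. We allow $m$ obstacles so that Section 4 can reuse the construction. Theorem 1 needs only $m=2$.

### 3.1 The Corridor

Let $n,m\ge1$ and $L=5n+3$. Let $\mu_1,\dots,\mu_m$ be rational probability distributions on $\{1,\dots,L\}\times\{-1,1\}$ with pairwise disjoint supports. Take the grid on

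$$V=\{-m-2,\dots,L\}\times\{-1,0,1\},$$

with $v_s=(-m-2,0)$, $v_g=(L,0)$, $T=|V|$, $S=\emptyset$, and $D=\{1,\dots,m\}$.

Obstacle $j$ has $p_j=1$, starts at $(-j,0)$, and has $N^j(v)=\{u:\mathbf d(u,v)\le1\}$. Write $r_j(x)$ for the mass that $\mu_j$ gives to the columns numbered $x$ or higher. From a cell $(x,0)$ with $r_j(x)>0$, the obstacle moves

$$\text{to }(x,\pm1)\text{ with probability }\frac{\mu_j(x,\pm1)}{r_j(x)},\qquad\text{to }(x+1,0)\text{ with probability }\frac{r_j(x+1)}{r_j(x)}.\tag{2}$$

All other cells are absorbing. The three probabilities in Eq. (2) sum to 1, and no move leaves the grid because $r_j(L+1)=0$. The instance can be written down in time polynomial in $n$, $m$, and the encoding length of the distributions.

**Lemma 1.** *Obstacle $j$ stops at cell $q$ with probability $\mu_j(q)$, and the instance satisfies Conditions (1)–(10).*

*Proof.* We have $r_j(-j)=1$, and the probabilities of the rightward moves telescope. Hence the obstacle reaches $(x,0)$, for $x\ge-j$, with probability $r_j(x)$, and stops at $(x,\pm1)$ with probability $\mu_j(x,\pm1)$.

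It stops within $L+m+1\le|V|$ steps, which gives Condition (4). At step $t$ it is either at $(t-j,0)$ or in the support of $\mu_j$, which gives Condition (10). Conditions (2) and (5) are vacuous, and the others are part of the definition. □

Call a cell *clear* for $\pi$ if its distance from every vertex of $\pi$ is at least 2, and let $F(\pi)$ be the set of clear cells. The next lemma removes time from the problem.

**Lemma 2.** *Every path $\pi$ has $\operatorname{surv}(\pi)=\prod_{j=1}^m\mu_j(F(\pi))$.*

*Proof.* Fix a trajectory of obstacle $j$ that arrives at its final cell $q$ at step $\tau$. The obstacle starts at distance at least 2 from $v_s$, and each of its first $\tau$ moves increases this distance by 1. Thus, at any step $t\le\tau$, both the obstacle and $q$ are at distance at least $t+2$ from $v_s$. The agent is within distance $t$ of $v_s$, so it is at distance at least 2 from both. At every later step the obstacle is at $q$.

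The trajectory therefore intercepts the agent if and only if some vertex of $\pi$ is within distance 1 of $q$. By Lemma 1, $1-c_j(\pi)=\mu_j(F(\pi))$, and Eq. (1) gives the claim. □

Finally, the agent may choose freely which side to keep clear at each of $n$ places.

**Observation 1.** *For any $y_1,\dots,y_n\in\{-1,1\}$, there is a path of length at most $T$ for which all the cells $(5i,y_i)$ and $(5i+1,y_i)$ are clear.*

*Proof.* Walk from left to right, changing rows only in columns $3,8,\dots,5n+3$, so as to use only row $-y_i$ in columns $5i-1,\dots,5i+2$. This path repeats no vertex, so it meets the deadline. □

### 3.2 The Reduction

We reduce from the following NP-complete problem (Karp, 1972).

**PARTITION**
INSTANCE: positive integers $a_1,\dots,a_n$, written in binary, with sum $W$.
QUESTION: is there a set $I\subseteq\{1,\dots,n\}$ with $\sum_{i\in I}a_i=W/2$?

Build the corridor with $m=2$ and

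$$\mu_1(5i,1)=\mu_2(5i,-1)=a_i/W\qquad(i=1,\dots,n),$$

and set $\bar p=1/4$. This takes polynomial time, and Conditions (1)–(10) hold by Lemma 1. Figure 1 shows an example.

```
column            0         5         10        15
row +1    . . . . . . . * * A * * * . A . . * * A * * *
row  0    s * b a * * * * . . . . * . . . . * . . . . g
row -1    . . . . . . . . . B . . * * B * * * . B . . .
```

*Figure 1: The corridor for the integers $1,3,2$. Obstacle 1 starts at `a` and stops at an `A`. Obstacle 2 starts at `b` and stops at a `B`. The starred path from `s` to `g` keeps the middle `A` and the two outer `B`s clear, so its survivability is $\frac36\cdot\frac{1+2}6=\frac14$.*

Suppose that $I$ solves the Partition instance. Apply Observation 1 with $y_i=1$ for $i\in I$ and $y_i=-1$ otherwise. Both factors in Lemma 2 are then at least $1/2$, so the path has survivability at least $1/4$.

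Conversely, suppose that $\operatorname{surv}(\pi)\ge1/4$, and put $u=\mu_1(F(\pi))$. The path visits every column, so $(5i,1)$ and $(5i,-1)$ are never both clear. Hence $\mu_2(F(\pi))\le1-u$, and Lemma 2 gives

$$\tfrac14\le\operatorname{surv}(\pi)\le u(1-u)=\tfrac14-\big(u-\tfrac12\big)^2.$$

Thus $u=1/2$, and $I=\{i:(5i,1)\in F(\pi)\}$ solves the Partition instance. This proves Theorem 1. □

## 4. A Limit Case: Proof of Theorem 2

We reduce from 3-SAT (Karp, 1972), after a standard preparation (Tovey, 1984). For each variable with $k\ge2$ occurrences, replace these occurrences by new variables $w_1,\dots,w_k$ and add the clauses $\bar w_h\vee w_{h+1}$, with indices modulo $k$. These clauses say that the new variables are equal, so satisfiability is preserved. Now every clause has two or three literals, and every literal occurs at most twice. Let the resulting formula have variables $z_1,\dots,z_n$ and $m$ clauses.

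Assign distinct cells to the literal occurrences. Those of $z_i$ receive cells among $(5i,1),(5i+1,1)$, and those of $\bar z_i$ receive cells among $(5i,-1),(5i+1,-1)$. Build the corridor in which $\mu_j$ is uniform on the cells of clause $j$. Conditions (1)–(10) hold by Lemma 1, and the probabilities in Eq. (2) lie in $\{0,\frac13,\frac12,\frac23,1\}$. By Lemma 2, a path has survivability at least $3^{-m}$ if every clause has a clear cell, and survivability 0 otherwise.

Given a satisfying assignment, apply Observation 1 with $y_i=1$ exactly when $z_i$ is true. The cells of all true literals are clear, so every clause has a clear cell.

Conversely, suppose that every clause has a clear cell for $\pi$. For each $i$, the path steps from $(5i,y)$ to $(5i+1,y)$ in some row $y$. If $y\ge0$, no cell of $z_i$ is clear. If $y\le0$, no cell of $\bar z_i$ is clear. The literals that have a clear cell therefore include no complementary pair, and making them all true satisfies the formula.

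This proves the hardness of PPHE-D0. Setting $\bar p=3^{-m}$ proves that of PPHE-D. □

## 5. Related Work

The closest work is that of Banfi et al. (2020), to whom the model and the first assertion of Theorem 1 are due. Theirs is the only earlier proof of it that we know. We keep one idea from their clause gadgets: an obstacle can use successive random turns to settle, with a chosen distribution, on cells that the agent must later pass. Their construction also needs timed doors to force a choice for each variable, staggered turns to keep obstacles apart, two groups of obstacles to seal the clause block, and a walled detour to delay the agent. In the corridor, marching in single file keeps the obstacles apart, and a head start of two cells settles the timing.

The arithmetic of Section 3.2 is familiar from *fair division*, where it is the standard reduction from Partition to maximizing the product of two agents' utilities (see, e.g., Nguyen, Nguyen, Roos, & Rothe, 2014). Encoding Partition as a sequence of two-way choices along a path is also classical. Yu and Yang (1998), for example, do so for robust shortest paths with two scenarios.

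Section 4 belongs to the family of *path encoding* arguments, in which a route represents a truth assignment. These include the reductions of Canny and Reif (1987) and, for uncertain obstacles, of Shimanuki and Axelrod (2018). Our clause obstacles act much like the forbidden pairs of Gabow, Maheshwari, and Osterweil (1976). More recently, Kaczmarczyk, Schierreich, Tanujaya, and Xu (2026) proved NP-hardness for a different model of hostile environments, with many agents and deterministic traps that must reload.

## 6. Conclusions

We have derived the NP-hardness of PPHE-D, under all ten conditions of Banfi et al., from a three-row corridor with two obstacles and the inequality $u(1-u)\le1/4$. With one obstacle per clause, the same corridor handles PPHE-D0. Our arguments do not settle the complexity of PPHE-D under these conditions with a single dynamic obstacle, nor whether it is strongly NP-hard with a fixed number of them.

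## References

Banfi, J., Shree, V., & Campbell, M. (2020). Planning high-level paths in hostile, dynamic, and uncertain environments. *J Artif Intell Res*, *69*, 297–342.

Canny, J., & Reif, J. (1987). New lower bound techniques for robot motion planning problems. In *Proc. FOCS*, pp. 49–60.

Gabow, H. N., Maheshwari, S. N., & Osterweil, L. J. (1976). On two problems in the generation of program test paths. *IEEE Trans Softw Eng*, *SE-2*(3), 227–231.

Kaczmarczyk, A., Schierreich, Š., Tanujaya, N. A., & Xu, H. (2026). Optimal path planning in hostile environments. In *Proc. ICAPS*. arXiv:2603.18958.

Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pp. 85–103. Plenum Press.

Nguyen, N.-T., Nguyen, T. T., Roos, M., & Rothe, J. (2014). Computational complexity and approximability of social welfare optimization in multiagent resource allocation. *Auton Agent Multi-Agent Syst*, *28*(2), 256–289.

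Shimanuki, L., & Axelrod, B. (2018). Hardness of 3D motion planning under obstacle uncertainty. In *Proc. WAFR*.

Tovey, C. A. (1984). A simplified NP-complete satisfiability problem. *Discrete Appl Math*, *8*(1), 85–89.

Yu, G., & Yang, J. (1998). On the robust shortest path problem. *Comput Oper Res*, *25*(6), 457–468.
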